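# Counting Forks: Dependency Cycles and the Strength of Extended Fork Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clausal abstraction for dependency quantified Boolean formulas (DQBF) replaces expansion by applications of Fork Extension within a lattice of dependency sets. We study how many such forks a refutation needs when extension variables, universal reduction, and all propositional reasoning are free. Consider synthesis problems with two function applications and polynomially many output bits, encoded with a fixed number of universal blocks that may be padded to polynomial width. If the lattice has a dependency cycle, polynomially many forks suffice exactly when the ground formula has quasi-polynomial Frege refutations. If it has none, they suffice only when there are such refutations of constant depth. This yields unconditional lower bounds. The pigeonhole principle on $n$-bit strings needs $\Omega(2^n)$ forks of the kind that clausal abstraction performs, and $2^{\Omega(n)}$ forks over every fixed acyclic lattice. Over every cyclic lattice it has refutations with extension variables of polynomial total size.

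## 1 Introduction

A typical synthesis query asks for a function $f\colon\mathbb B^n\to\mathbb B^m$ such that a relation $\psi(a,f(a),b,f(b))$ holds for all arguments $a$ and $b$. The query is easily written as a DQBF. It can always be decided by expansion, that is, by solving a *ground formula* with one variable for each of the $m2^n$ bits in the table of $f$. The purpose of a DQBF solver is to do better.

Tentrup and Rabe [16] proposed to avoid expansion by clausal abstraction. Their algorithm arranges the dependency sets in a *dependency lattice*, attaches a SAT solver to each node, and learns clauses by Q-resolution. A learned clause with incomparable dependencies is split by Fork Extension [13], which creates a variable at a lower node. These *forks* take the place of expansion, so the approach pays off only if few are needed. Tentrup and Rabe also found that the rule gets stuck on *dependency cycles*, and noted that synthesis encodings have none.

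Which synthesis problems can be refuted with few forks, and does the answer depend on the lattice? To make the answer independent of SAT solvers and learning schemes, we count only forks. The remaining calculus contains Extended Frege with universal reduction and a SAT oracle, and its use is free. For QBF, lower bounds for such a system require a breakthrough in circuit or proof complexity [2].

In this paper, we show that the number of forks can be bounded from below unconditionally, and that cycles are what makes forks powerful. We encode a query with $k$ blocks of $w$ universal variables, each block carrying one copy of $f$. For fixed $k$ and polynomially bounded $m$ and $w$ we prove the following.

1. Over a lattice **with a cycle**, polynomially many forks suffice for some such $w$ if, and only if, the ground formula has quasi-polynomial Frege refutations.
2. Over a lattice **without a cycle**, polynomially many forks suffice only if the ground formula has quasi-polynomial Frege refutations of constant depth.
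3. The pigeonhole principle separates the two cases exponentially, both in forks and in total proof size. If all new variables have empty dependency sets, as in [16] on these encodings, it needs about $2^n/k$ forks.

On three blocks, for instance, one formula has a polynomial-size refutation when the sets $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ are all available, and needs exponentially many forks when any one of them is removed. We also determine the trade-off for growing $k$. For $k$ up to a small multiple of $n/\log n$ and a suitable $w=\Theta(n^2)$, the best acyclic lattice needs $2^{\Theta(n/k)}$ forks for the pigeonhole principle.

There are two main steps. First, every fork acts as a quantifier, and forks can be nested without limit. We show that over an acyclic lattice the nesting collapses to depth $O(k)$, so that Håstad's lower bound [10] applies. Second, a fork between two copies of a function evaluates it at an argument held by a third block. On a cycle this can be repeated indefinitely, which lets us evaluate all formulas of a Frege proof in parallel.

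## 2 Preliminaries

Let $\mathbb B=\{0,1\}$. A DQBF $\Phi$ consists of universal variables $\mathcal X$, existential variables $z$ with dependency sets $\mathit{dep}(z)\subseteq\mathcal X$, and a matrix $\varphi$, which we allow to be a circuit. It is true if Skolem functions with these dependencies make $\varphi$ valid. For a circuit $A$, the set $\mathit{dep}(A)$ contains the universals in $A$ and the dependencies of the existentials in $A$.

A *point* is an assignment of $\mathcal X$. The universals are partitioned into *blocks* $x_1,\dots,x_k$, and a set of indices stands for the union of its blocks. We write $\sigma\sqcup\tau$ for the assignment $\sigma$ updated by $\tau$.

**Extended Fork Resolution.** A derivation is a sequence of circuits, called *lines*, that starts with $\varphi$ and uses three rules.

- *Inference.* Add any circuit over the current variables that follows propositionally from earlier lines.
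- *Reduction.* From $A$ derive $A[x:=0]$ or $A[x:=1]$, if no existential in $A$ depends on the universal $x$.
- *Fork.* From $A\lor B$, with $\mathit{dep}(A)\subseteq H$ and $\mathit{dep}(B)\subseteq H'$, derive $A\lor y$ and $B\lor\overline y$ for a fresh *fork variable* $y$ with $\mathit{dep}(y)=H\cap H'$.

A *refutation* ends in $0$. The two sides of a fork can be exchanged by negating $y$. A fork with $H\cap H'=\emptyset$ is a *root fork*. A refutation is *certified* if each inference comes with an Extended Frege proof, and its *size* includes these proofs.

**Relation to the clausal calculus.** Take a refutation by Q-resolution, Fork Extension, and the extension rule. Replacing extension and Tseitin variables by their defining circuits gives a refutation as above with the same forks, where $H$ and $H'$ are the dependency sets of the two subclauses. Our lower bounds therefore apply to CNF encodings.

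Conversely, a certified refutation becomes clausal, with polynomial overhead, by naming each gate with an extension variable as in [8, Theorem 3]. A fork then splits the binary clause formed by the names of $A$ and $B$, declared with dependency sets $H$ and $H'$.

**Lemma 1.** *Suppose that neither the circuit $C$ nor the tuple of circuits $s$ depends on a variable of block $x_j$. Then $C$ has a certified derivation from $(x_j=s)\to C$ of polynomial size without forks.*

*Proof.* Reduce the first bit of $x_j$ to $0$ and to $1$. The two results imply the line with the first equation removed. Repeat for the other bits. ∎

**Synthesis problems.** A *specification* is a circuit $\psi(a,c,b,d)$ with $a,b\in\mathbb B^n$ and $c,d\in\mathbb B^m$. It is *unrealizable* if no $f$ satisfies $\psi(a,f(a),b,f(b))$ for all $a,b$. For $k\ge2$ and $w\ge n$, its encoding $\Phi_{k,w}(\psi)$ is

$$\forall x_1\dots x_k.\ \exists y_1(x_1)\dots\exists y_k(x_k).\quad \psi(x_1^-,y_1,x_2^-,y_2)\ \land\ \bigwedge_{i<j}(x_i^-=x_j^-\to y_i=y_j).$$

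Here $x_i$ has $w$ bits, $x_i^-$ denotes the first $n$ of them, and $y_i$ has $m$ bits. The usual encoding has $k=2$ and $w=n$. Additional blocks and bits serve as workspace for the proof.

The *ground formula* $F(\psi)$ has the variables $f_j(a)$. It contains the clause $f(a)\ne c\lor f(b)\ne d$ whenever $\psi(a,c,b,d)=0$. The *span* of a clause is the number of arguments $a$ that it mentions.

*Example 1.* Our running example $\mathrm{PHP}_n$ has $m=n$ and asks for an injection of $\mathbb B^n$ into $\mathbb B^n\setminus\{0^n\}$:
$$\psi(a,c,b,d)\ =\ (c\ne0^n)\land(c=d\to a=b).$$

**Propositional proofs.** In resolution we allow weakening and tautological axioms. Frege proofs use $\lor$, $\neg$, and constants, with other connectives as abbreviations. The *depth* of a formula counts alternations of connectives, while its *height* is that of its binary syntax tree. We use three known results.

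- **Balancing** (Reckhow; see [11, Sect. 4.4]). A Frege refutation of a CNF of size $S$ can be turned into one of size $S^{O(1)}$ whose formulas have height $O(\log S)$, with clauses written as balanced disjunctions.
- **Buss** [7]. The pigeonhole formula with $N$ pigeons and $N-1$ holes has Frege refutations of size $N^{O(1)}$.
- **Håstad** [10]. For odd $M$, consider the CNF stating that each node of the $M\times M$ grid meets exactly one chosen edge. There is $\varepsilon_0>0$ such that, for large $M$ and $d\le\varepsilon_0\log M/\log\log M$, its depth-$d$ Frege refutations have size at least $\exp(M^{\varepsilon_0/d})$.

## 3 Counting Forks

In this section, we relate the number of forks to proofs of the ground formula. After defining lattices, we translate DQBF refutations into propositional ones (Sections 3.2 and 3.3). We then translate in the opposite direction (Section 3.4) and combine the results. The three longer proofs are in the appendices.

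### 3.1 Dependency Lattices and Cycles

A *dependency lattice* $L$ is a family of sets of blocks that is closed under intersection. A refutation is *over $L$* if each fork is a root fork or has $H,H'\in L$.

A *cycle* consists of sets $H_1,\dots,H_c\in L$ and blocks $b_1,\dots,b_c$, with $c\ge3$, such that $b_i$ lies in $H_i$ and $H_{i+1}$ and in none of the other $c-2$ sets. Indices are taken modulo $c$. The absence of cycles is known as β-acyclicity. By the nest point theorem of Brouwer and Kolen [6], the blocks of an acyclic lattice can be numbered so that

$$\text{for every }t,\text{ the sets }H\cap\{t,\dots,k\}\text{ with }t\in H\in L\text{ form a chain.}\tag{1}$$

In [16], a dependency cycle is defined by requiring that the sets $I_i=H_i\cap H_{i+1}$ be pairwise incomparable. Every cycle in our sense has this property. Conversely, (1) excludes it. Let $t$ be the least block in any of these intersections, say $t\in I_i$. Then $I_i$ equals $H_i\cap\{t,\dots,k\}$ or $H_{i+1}\cap\{t,\dots,k\}$, so it contains $I_{i-1}$ or $I_{i+1}$. Both definitions thus single out the same lattices, and (1) characterizes the acyclic ones.

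*Example 2.* The *path lattice* consists of the empty set, the singletons, the pairs $\{i,i+1\}$, and the set of all blocks. It satisfies (1). For $k\ge3$, adding $\{k,1\}$ creates a cycle.

### 3.2 Grounding and Root Forks

For an existential $z$ and a point $\alpha$, let $z^\alpha$ be a propositional variable indexed by $z$ and $\alpha|_{\mathit{dep}(z)}$. For a circuit $A$, the set $\mathit{cl}(A,\alpha)$ of *ground clauses* contains $\bigvee_z(z^\alpha\ne\rho(z))$ for each assignment $\rho$ to the existentials in $A$ with $A(\alpha,\rho)=0$. The *expansion* is $\mathrm{Exp}(\Phi)=\bigcup_\alpha\mathit{cl}(\varphi,\alpha)$. A clause is *local* if all its variables have the form $z^\alpha$ for one point $\alpha$.

For $\Phi_{k,w}(\psi)$, rename $y_{i,j}^\alpha$ to $f_j(\alpha(x_i^-))$. Every clause of the expansion becomes a tautology or a weakening of a clause of $F(\psi)$. Refutations of the expansion thus give refutations of $F(\psi)$, and local clauses have span at most $k$.

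**Lemma 2.** *Each ground clause of a line has a resolution derivation, using only local clauses, from $\mathrm{Exp}(\Phi)$ and the ground clauses of the fork conclusions introduced up to that line.*

*Proof.* Use induction on the line. For an inference, the ground clauses of the premises at $\alpha$ imply those of the conclusion at $\alpha$, and resolution with weakening is implicationally complete. For a reduction, the side condition gives $\mathit{cl}(A[x:=b],\alpha)=\mathit{cl}(A,\alpha\sqcup\{x\mapsto b\})$. ∎

On CNF encodings of synthesis problems, the dependency sets are single blocks or all of $\mathcal X$. Clausal abstraction then performs only root forks [16, Appendix A]. We treat this case first.

**Theorem 1.** *If $\Phi_{k,w}(\psi)$ has a refutation with $s$ forks, all of them root forks, then $F(\psi)$ has a resolution refutation whose clauses have span at most $k(s+1)$. If $\psi$ is unrealizable, $m2^n$ root forks suffice.*

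*Proof.* Let $e_1,\dots,e_s$ be the fork variables in order. Each has a single ground copy. Let $\Gamma_j$ consist of $F(\psi)$ and the ground clauses of the conclusions of the first $j$ forks. We show by downward induction that, for each assignment $\tau$ of $e_1,\dots,e_j$, the formula $\Gamma_j[\tau]$ has a refutation of span at most $k(s-j+1)$. For $j=s$ this is Lemma 2.

Let fork $j+1$ have the premise $A\lor B$. Let $\mathcal A$ and $\mathcal B$ be the ground clauses of $A$ and $B$, restricted by $\tau$. The induction hypothesis for the two values of $e_{j+1}$ gives refutations of $\Gamma_j[\tau]\cup\mathcal A$ and $\Gamma_j[\tau]\cup\mathcal B$ of span at most $k(s-j)$.

Since $H\cap H'=\emptyset$, any $C\in\mathcal A$ and $D\in\mathcal B$ arise at a common point. By Lemma 2 for $A\lor B$, the clause $C\lor D$ is derivable from $\Gamma_j[\tau]$ in span $k$. Adding $C$ to every clause of the refutation of $\Gamma_j[\tau]\cup\mathcal B$ therefore derives $C$ from $\Gamma_j[\tau]$ in span $k(s-j)+k$. Do this for every $C\in\mathcal A$ and append the other refutation.

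For the second claim, apply a root fork to
$$(x_1^-\ne a\lor\overline{y_{1,j}})\lor(x_2^-\ne a\lor y_{2,j})$$
for each $a$ and $j$, creating $e_{a,j}$. The matrix and Lemma 1 transfer each conclusion to the other block, so $x_i^-=a\to(y_{i,j}\leftrightarrow e_{a,j})$ for $i=1,2$. Instantiating both blocks by Lemma 1 gives every clause of $F(\psi)$ over the variables $e_{a,j}$. One inference yields $0$. ∎

In particular, the calculus is complete for these encodings over every lattice. Lattices differ only in efficiency.

### 3.3 Forks as Quantifiers

Fix a refutation of an arbitrary DQBF $\Phi$. Let $\ell$ be the number of variables of $\Phi$ plus the number of forks.

An *interpretation* assigns to each fork variable $y$ and point $\alpha$ a formula $Z(y,\alpha)$ over the variables of $\mathrm{Exp}(\Phi)$, determined by $y$ and $\alpha|_{\mathit{dep}(y)}$. For existentials of $\Phi$ we put $Z(z,\alpha)=z^\alpha$. Let $A\langle\alpha\rangle$ be the conjunction of $\mathit{cl}(A,\alpha)$ with these formulas substituted. It depends only on $\alpha|_{\mathit{dep}(A)}$. If $y$ was created from $A\lor B$ with sets $H,H'$, put

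$$Q(y,\alpha)=\bigvee_\beta\neg A\langle\beta\rangle,\tag{2}$$

where $\beta$ ranges over the assignments of $H$ that agree with $\alpha$ on $\mathit{dep}(y)$.

**Lemma 3.** *If all equivalences $Z(y,\alpha)\leftrightarrow Q(y,\alpha)$ have Frege proofs of depth $d$ and size $M$, then $\mathrm{Exp}(\Phi)$ has a Frege refutation of depth $d+O(1)$ and size $(2^\ell M)^{O(1)}$.*

*Proof.* Substitute the interpretation into the derivations of Lemma 2. There are at most $4^\ell$ local clauses, and each needs to be derived only once. It remains to derive the conclusions of each fork from its premise.

The formula $A\langle\alpha\rangle\lor Z(y,\alpha)$ follows because $\alpha|_H$ is among the $\beta$ in (2). For each such $\beta$, some point agrees with $\beta$ on $H$ and with $\alpha$ on $H'$. The ground clauses of the premise at that point give $A\langle\beta\rangle\lor B\langle\alpha\rangle$. Combining these over all $\beta$ gives $B\langle\alpha\rangle\lor\neg Z(y,\alpha)$. ∎

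**Theorem 2.** *Let $\Phi$ be any DQBF with a refutation, and let $\ell$ be as above.*

1. *$\mathrm{Exp}(\Phi)$ has a Frege refutation of size $2^{O(\ell^2)}$.*
2. *If the refutation is over an acyclic lattice on $k$ blocks, then $\mathrm{Exp}(\Phi)$ has a Frege refutation of depth $O(k)$ and size $2^{O(k\ell)}$.*

*Proof.* For the first claim, define $Z(y,\alpha)=Q(y,\alpha)$ in the order in which the variables are created. Each fork multiplies the maximal formula size by $2^{O(\ell)}$, and Lemma 3 applies. The second claim is proved in Appendix A. ∎

For the second claim, the order (1) tells us which side of each fork to quantify. The fork variables on that side then either involve an earlier block or are constant throughout the quantification. Those of the second kind can be handled together by one case distinction, however deeply they are nested.

*Remark 1.* The first claim also holds with Strong Fork Extension [16]. This rule makes both conclusions conditional on a partial assignment $\gamma$ of universals and removes the domain of $\gamma$ from $\mathit{dep}(y)$. Restrict (2) to those $\beta$ that are consistent with $\gamma$. Ground clauses of the conclusions arise only at points extending $\gamma$, and there the proof of Lemma 3 is unchanged. Independent extension [8] is the special case with premise $\neg C\lor C$. Any added universals count towards $\ell$.

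### 3.4 Substitution Along a Cycle

*Example 3.* Let $g^1$ and $g^3$ depend on blocks 1 and 3, respectively, and suppose we have derived $x_1=x_3\to(g^1\leftrightarrow g^3)$. They are then copies of one function $g$. For a tuple $s$ that depends only on block 2, we can infer
$$(x_1\ne s\lor\neg g^1)\ \lor\ (x_3\ne s\lor g^3).$$
A fork with $H=\{1,2\}$ and $H'=\{2,3\}$ creates a variable on block 2 whose value must be $g(s)$. To use this new function in the same way, we again need copies on both sides of a block. On a path the outermost copies are lost in each round. On a cycle none are lost.

**Relays.** A *relay with $h$ levels* in $L$ consists of sets of blocks $P_0\supseteq\dots\supseteq P_h$ with $|P_h|\ge3$, and sets $K_i$ with $K_i\cap P_0=\{i\}$ for $i\in P_0$. Each $i\in P_{t+1}$ must have *neighbors* $i',i''\in P_t\setminus\{i\}$ and sets $H,H'\in L$ with
$$K_{i'}\subseteq H,\qquad K_{i''}\subseteq H',\qquad H\cap H'=K_i.$$

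A cycle gives relays with any number of levels: take $P_t=\{b_1,\dots,b_c\}$ and $K_{b_i}=H_i\cap H_{i+1}$. The path lattice has a relay with $\lfloor(k-3)/2\rfloor$ levels: take $P_t=\{t+1,\dots,k-t\}$ and $K_i=\{i\}$.

**The substitution calculus.** It is convenient to program a relay in an intermediate calculus. Let $w\ge2n$. A *term* is a circuit over $u=(u_1,\dots,u_w)$ that may contain *calls* $g(s)$. Here $s$ is a tuple of $w$ terms, and $g$ is one of $f_1,\dots,f_m$ or a previously defined symbol. Shorter argument tuples are padded with zeros. Lines are terms, and the rules are as follows.

- *(Spec)* $\psi(u',f(u'),u'',f(u''))$, where $u'$ and $u''$ are the first and the next $n$ variables.
- *(Def)* $g(u)\leftrightarrow t$, for a new symbol $g$ and a term $t$ over earlier symbols.
- *(Cong)* $s=s'\to(g(s)\leftrightarrow g(s'))$.
- *(Subst)* From $t$ derive $t[u:=s]$.
- *(Prop)* Any propositional inference, with calls treated as atoms.

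The symbols $f_j$ have *level* $0$, and a defined symbol has the level of its defining term. A call $g(s)$ has level one more than the maximum level of $g$ and $s$. A term has the maximum level of its calls, or $0$ if there are none. The calls of a refutation are the distinct calls in its lines and substituted tuples.

**Lemma 4.** *Let $L$ have a relay with $h$ levels. A refutation of $\psi$ in the substitution calculus with $N$ calls, all of level at most $h$, yields a refutation of $\Phi_{k,w}(\psi)$ over $L$ with at most $kN$ forks. If the (Prop) steps have Extended Frege proofs, the result is certified, with size polynomial in the sizes of the given refutation and of the DQBF.*

**Lemma 5.** *There is a constant $C_0$ with the following property. Let $F(\psi)$ have a Frege refutation of size $S$, let $w\ge2n+C_0m\log S$, and let $r,\delta\ge1$ be integers with $r\delta\ge C_0\log S$. Then $\psi$ has a refutation in the substitution calculus with $O(r2^\delta+m^2)$ calls, all of level at most $r+2$.*

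Both lemmas are proved in Appendix B.

**Theorem 3.** *Let $F(\psi)$ have a Frege refutation of size $S$, and let $w\ge2n+C_0m\log S$. Then $\Phi_{k,w}(\psi)$ has*

1. *a refutation with $O(k(\log S+m^2))$ forks over every cyclic lattice on $k$ blocks, and*
2. *for $k\ge9$, a refutation with $O(k^2S^{O(1/k)}+km^2)$ forks over the path lattice.*

*Proof.* Combine Lemmas 4 and 5. In the first case take $\delta=1$ and $r=\lceil C_0\log S\rceil$. In the second take $r=\lfloor(k-3)/2\rfloor-2\ge k/10$ and $\delta=\lceil C_0\log S/r\rceil$. ∎

Theorem 3 bounds only the number of forks. The refutations themselves may be long.

### 3.5 The Dichotomy

Fix a lattice $L$ on $k\ge2$ blocks, and let $(\psi_n)$ be a family of unrealizable specifications with $m\le n^{O(1)}$. Call the family *easy for $L$* if, for some polynomially bounded $w$, the formulas $\Phi_{k,w}(\psi_n)$ have refutations over $L$ with $n^{O(1)}$ forks. Note that $2^{n^{O(1)}}$ is quasi-polynomial in the size of the table of $f$. Theorems 2 and 3 give our main result.

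**Corollary 1.** *If $L$ is cyclic, the family is easy for $L$ if, and only if, the formulas $F(\psi_n)$ have Frege refutations of size $2^{n^{O(1)}}$. If $L$ is acyclic, it is easy for $L$ only if they have such refutations of depth $O(k)$.*

All cyclic lattices therefore have the same easy families. By Remark 1, allowing arbitrary dependency sets, Strong Fork Extension, or independent extension adds no further ones. Showing that a family is not easy for a cyclic lattice is equivalent to proving a super-quasi-polynomial Frege lower bound for its ground formulas.

## 4 The Pigeonhole Principle

We now apply these results to the running example. In the cyclic case we bound the total size as well.

**Theorem 4.** *There are constants $\varepsilon,C>0$ such that the following holds for $\Phi_{k,w}(\mathrm{PHP}_n)$, for all large $n$, all $k\ge2$, and all $w\ge n$.*

1. *A refutation that uses only root forks has at least $(2^n-1)/k-1$ forks.*
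2. *A refutation over an acyclic lattice has at least $2^{\varepsilon n/k}-w$ forks.*
3. *If $k\ge9$ and $w\ge Cn^2$, there is a refutation over the path lattice with $O(k^22^{Cn/k}+kn^2)$ forks.*
4. *If $w\ge2n$, there is a certified refutation of size polynomial in $k$ and $w$ over every cyclic lattice.*

*Proof.* Write $F=F(\mathrm{PHP}_n)$.

**Root forks.** Suppose $F$ has a resolution refutation of span at most $2^n-2$. Walk backwards from the empty clause, maintaining an injection from the arguments of the current clause to nonzero values that falsifies this clause. An unused nonzero value is always available for the argument of the pivot, so the walk reaches an axiom. No such injection falsifies an axiom. Theorem 1 now gives $k(s+1)\ge2^n-1$.

**Acyclic lattices.** Let $M$ be the largest odd number with $M\le2^{n/2}$. Color the $M\times M$ grid like a chessboard with white corners. Identify the white nodes with distinct arguments and the black nodes with distinct nonzero values. There is one more white node than black nodes, so the remaining arguments and nonzero values can be matched by a fixed bijection.

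For white $a$, replace $f_j(a)$ by the disjunction of the edges from $a$ to values whose $j$th bit is $1$. For other $a$, use the constants given by the bijection. Each clause of $F$ then follows from the grid axioms of a constant number of nodes, and has a constant-depth derivation from them of size $n^{O(1)}$.

A refutation with $s$ forks has $\ell\le2k(w+s)$. By Theorem 2, the grid formula has a refutation of depth $O(k)$ and size $2^{O(k^2(w+s))}$. If $k\le\varepsilon n/\log n$ and $\varepsilon$ is small, Håstad's theorem gives $k^2(w+s)\ge2^{\varepsilon_1n/k}$ for an absolute constant $\varepsilon_1>0$. In this range $k^2\le2^{2\varepsilon n/k}$, so the claim follows for $\varepsilon\le\varepsilon_1/3$. For larger $k$ it is trivial, since $2^{\varepsilon n/k}<n\le w$.

**The path lattice.** Substituting the formulas $f(a)=c$ into Buss's refutation gives a Frege refutation of $F$ of size $2^{O(n)}$. Apply Theorem 3.

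**Cyclic lattices.** By Lemma 4 it suffices to give a polynomial-size refutation in the substitution calculus. We count the pairs $(p,q)$ with $f(p)=q$ in two ways.

Numbers are vectors of $n+1$ terms, added modulo $2^{n+1}$, and $[\cdot]$ is the truth value of a condition. Let $p^{i,b}$ be $p$ with bit $i$ set to $b$, and let $p_{>i}$ be the bits after position $i$. For $1\le i\le n$ and $0\le j\le n$, define

$$\begin{aligned}
N_{0,j}(p,q)&=[f(p)_{>j}=q_{>j}],\\
N_{i,j}(p,q)&=N_{i-1,j}(p^{i,0},q)+N_{i-1,j}(p^{i,1},q),\\
W_0(p,q)&=p,\\
W_i(p,q)&=\begin{cases}W_{i-1}(p^{i,0},q)&\text{if }N_{i-1,0}(p^{i,0},q)=1,\\ W_{i-1}(p^{i,1},q)&\text{otherwise.}\end{cases}
\end{aligned}$$

We derive the following lines for increasing $i$.

- (a) $N_{i,n}(p,q)=2^i$. This is immediate from the definitions.
- (b) $N_{i,j}(p,q)=N_{i,j-1}(p,q^{j,0})+N_{i,j-1}(p,q^{j,1})$ for $j\ge1$. For $i=0$, distinguish the values of $f_j(p)$. For the step, substitute $p^{i,0}$ and $p^{i,1}$ into the previous line and rearrange the four summands.
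- (c) $N_{i,0}(p,q)\le1$, and equality implies $f(W_i(p,q))=q$ and $W_i(p,q)_{>i}=p_{>i}$. If both summands in the step were $1$, their witnesses would differ in bit $i$ and have the same image, contradicting an instance of (Spec). The rest follows from the definition of $W_i$ and (Cong).

By (c) and (Spec), $N_{n,0}(p,q)\le1-[q=0]$. With (b), induction on $j$ gives $N_{n,j}(p,q)\le2^j-[q_{>j}=0]$. For $j=n$ this reads $N_{n,n}(p,q)\le2^n-1$, contradicting (a).

Each of these $O(n^2)$ lines follows from constantly many instances of earlier lines and of (vectors of) axioms. The inferences use only equality and the basic laws of binary addition and comparison, which have polynomial-size Extended Frege proofs. ∎

For $w=\lceil Cn^2\rceil$ and $2\le k\le\varepsilon n/(3\log n)$, the least number of forks over acyclic lattices on $k$ blocks is thus $2^{\Theta(n/k)}$. For $k<9$ the upper bound comes from Theorem 1.

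## 5 Related Work

Rabe [13] introduced Fork Extension. Its incompleteness for general DQBF was observed by Tentrup and Rabe [16] and by Scholl et al. [14], who both identified complete fragments. Our use of lattices and cycles follows [16]. That work treats cycles in the input as an obstacle to completeness, whereas we show that cycles created by the proof give an exponential gain on inputs where completeness is not at issue.

Expansion calculi for DQBF were studied in [3]. Chew and Peitl [8] introduced independent extension and showed that it simulates Fork Resolution and most other known (D)QBF calculi. We know of no earlier lower bound on the number of forks in the presence of extension, and of no earlier characterization of this number. Discounting propositional reasoning is an established method for QBF [4]. Böhm and Beyersdorff [5] used it to analyze the core of clausal abstraction for QBF, where no forks occur.

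Several techniques are adapted from elsewhere. Replacing quantifiers by large disjunctions goes back to Paris and Wilkie [12], and Corollary 1 is analogous to the translations of first- and second-order bounded arithmetic into constant-depth and unrestricted Frege proofs [11]. The induction in Theorem 1 follows Ben-Sasson and Wigderson [1]. Expressing substitution by equality and a spare variable is due to Tarski [15]. Cutting balanced Frege proofs into layers was used by Filmus et al. [9], and the counting argument in Section 4 is a succinct form of Buss's [7].

## 6 Conclusions

On two-application synthesis problems, the number of forks is tied to the propositional complexity of the ground formula, and the lattice determines which propositional system is relevant. Over a fixed acyclic lattice, no improvement of the SAT solvers, the learning scheme, or the use of definitions avoids exponentially many forks on the pigeonhole principle. One cycle on three blocks removes this obstacle.

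Our upper bounds show that refutations exist, but do not provide a method for finding them. It remains open how a solver should choose its forks along a cycle. We also leave open the exact class of families that are easy for acyclic lattices, as Corollary 1 gives only a necessary condition.

## References

1. Ben-Sasson, E., Wigderson, A.: Short proofs are narrow—resolution made simple. J. ACM 48(2) (2001)
2. Beyersdorff, O., Bonacina, I., Chew, L., Pich, J.: Frege systems for quantified Boolean logic. J. ACM 67(2) (2020)
3. Beyersdorff, O., Chew, L., Schmidt, R.A., Suda, M.: Lifting QBF resolution calculi to DQBF. In: SAT (2016)
4. Beyersdorff, O., Hinde, L., Pich, J.: Reasons for hardness in QBF proof systems. ACM Trans. Comput. Theory 12(2) (2020)
5. Böhm, B., Beyersdorff, O.: Towards understanding the complexity of CAQE: a proof-theoretic analysis of its core procedure. arXiv:2611.19613 (2026)
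6. Brouwer, A.E., Kolen, A.W.J.: A super-balanced hypergraph has a nest point. Technical report, Mathematisch Centrum, Amsterdam (1980)
7. Buss, S.R.: Polynomial size proofs of the propositional pigeonhole principle. J. Symb. Log. 52(4) (1987)
8. Chew, L., Peitl, T.: Better extension variables in DQBF via independence. In: SAT (2025). Numbering as in arXiv:2505.20069
9. Filmus, Y., Pitassi, T., Santhanam, R.: Exponential lower bounds for AC⁰-Frege imply superpolynomial Frege lower bounds. ACM Trans. Comput. Theory 7(2) (2015)
10. Håstad, J.: On small-depth Frege proofs for PHP. In: FOCS (2023). Final version (2025): arXiv:2401.15683
11. Krajíček, J.: Bounded Arithmetic, Propositional Logic, and Complexity Theory. Cambridge University Press (1995)
12. Paris, J., Wilkie, A.: Counting problems in bounded arithmetic. In: Methods in Mathematical Logic, LNM 1130 (1985)
13. Rabe, M.N.: A resolution-style proof system for DQBF. In: SAT (2017)
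14. Scholl, C., Jiang, J.-H.R., Wimmer, R., Ge-Ernst, A.: A PSPACE subclass of dependency quantified Boolean formulas and its effective solving. In: AAAI (2019)
15. Tarski, A.: A simplified formalization of predicate logic with identity. Arch. Math. Logik Grundlagenforsch. 7 (1965)
16. Tentrup, L., Rabe, M.N.: Clausal abstraction for DQBF. In: SAT (2019). Full version: arXiv:1808.08759

## A Depth Reduction over Acyclic Lattices

We prove Theorem 2(2). Number the blocks as in (1). The *rank* of a fork variable $y$ is the least block in $\mathit{dep}(y)$, or $k+1$ if this set is empty. By (1) we may exchange the sides of each fork so that

$$H\cap\{t,\dots,k\}=\mathit{dep}(y),\qquad\text{where }t=\mathit{rank}(y).\tag{3}$$

For root forks both sets are empty. For a fork variable $z$, let $V(z)$ be the set of fork variables $v$ that are created no later than $z$ and satisfy $\mathit{dep}(v)\subseteq\mathit{dep}(z)$. Note that $v\in V(z)$ implies $V(v)\subseteq V(z)$.

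For $t=0,\dots,k+1$ and each assignment $\sigma$ of the fork variables, we construct an interpretation $Z_t(z,\alpha,\sigma)$. It equals $z^\alpha$ for existentials of $\Phi$, and the constant $\sigma(z)$ for fork variables of rank above $t$. Let $Q_t(y,\alpha,\sigma)$ be the formula (2) for this interpretation. We maintain two invariants.

- **(I1)** For a fork variable $z$, the formula $Z_t(z,\alpha,\sigma)$ is determined, as a string, by $\alpha|_{\mathit{dep}(z)}$ and the values of $\sigma$ on the members of $V(z)$ of rank above $t$.
- **(I2)** If $\mathit{rank}(y)\le t$, then $Z_t(y,\alpha,\sigma)\leftrightarrow Q_t(y,\alpha,\sigma)$ has a proof of depth $O(t)$ and size $2^{O(t\ell)}$.

Both hold for $t=0$. For $t=k+1$ the interpretation is independent of $\sigma$, and Lemma 3 gives the theorem. Assume the invariants for $t-1$, and let $R$ be the set of fork variables of rank $t$.

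**Construction.** Let $y\in R$. By (I1), the formula $Q_{t-1}(y,\alpha,\sigma)$ depends on $\sigma(v)$ only if $v$ precedes $y$, has rank at least $t$, and satisfies $\mathit{dep}(v)\subseteq H$. By (3), such a $v$ has $\mathit{dep}(v)\subseteq\mathit{dep}(y)$. Hence

$$Q_{t-1}(y,\alpha,\sigma)\text{ depends only on }\alpha|_{\mathit{dep}(y)}\text{ and on }\sigma(v)\text{ for }v\in V(y)\setminus\{y\}\text{ of rank}\ge t.\tag{4}$$

Let $T(y,\alpha,\sigma)$ be $Q_{t-1}(y,\alpha,\sigma)$ if $\sigma(y)=1$, and its negation otherwise. For a fork variable $z$ of rank at most $t$, define

$$Z_t(z,\alpha,\sigma)=\bigvee_{\tau\colon R\cap V(z)\to\mathbb B}\Big(Z_{t-1}(z,\alpha,\sigma\sqcup\tau)\ \land\bigwedge_{y\in R\cap V(z)}T(y,\alpha,\sigma\sqcup\tau)\Big).\tag{5}$$

Invariant (I1) follows from (4), from $V(y)\subseteq V(z)$, and from (I1) for $t-1$. The depth grows by a constant and the size by a factor $2^{O(\ell)}$.

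**Proof of (I2).** Fix $\alpha$ and $\sigma$. For $\tau\colon R\to\mathbb B$, let
$$G_\tau=\bigwedge_{y\in R}T(y,\alpha,\sigma\sqcup\tau).$$
By (4), the formula $Q_{t-1}(y,\alpha,\sigma\sqcup\tau)$ depends on $\tau$ only through variables created before $y$. The $G_\tau$ are therefore the branches of a decision tree that queries these formulas in order, and $\bigvee_\tau G_\tau$ follows by at most $2^\ell$ case distinctions.

Let $\beta$ be a point that agrees with $\alpha$ on blocks $t,\dots,k$. We claim that, for every existential $z$,

$$G_\tau\to\big(Z_t(z,\beta,\sigma)\leftrightarrow Z_{t-1}(z,\beta,\sigma\sqcup\tau)\big)\tag{6}$$

has a proof of depth $O(t)$ and size polynomial in its length. If $z$ belongs to $\Phi$ or has rank above $t$, the two formulas are identical.

Otherwise consider (5) at $\beta$. Its formulas $T$ are the same as at $\alpha$, because members of $R$ depend only on blocks $t,\dots,k$. In the disjunct indexed by $\tau|_{R\cap V(z)}$, all formulas $T$ are conjuncts of $G_\tau$, and the remaining conjunct is $Z_{t-1}(z,\beta,\sigma\sqcup\tau)$. Any other index differs from $\tau$ at a first variable $y\in R\cap V(z)$. By (4), its conjunct for $y$ is the complement of the one in $G_\tau$. This proves (6).

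Now let $\mathit{rank}(y)\le t$. Extend each $\beta$ in (2) by the values of $\alpha$ outside $H$. By (3), the resulting point agrees with $\alpha$ on blocks $t,\dots,k$. Under the assumption $G_\tau$, the equivalences (6) thus reduce the goal to
$$Z_{t-1}(y,\alpha,\sigma\sqcup\tau)\leftrightarrow Q_{t-1}(y,\alpha,\sigma\sqcup\tau).$$
If $y$ has rank below $t$, this is (I2) for $t-1$. If $y\in R$, the left side is the constant $\tau(y)$, and the equivalence restates a conjunct of $G_\tau$. Finally, we discharge the assumptions with $\bigvee_\tau G_\tau$.

The proof uses at most $2^\ell$ proofs from stage $t-1$, and further steps of depth $O(t)$ and total size $2^{O(t\ell)}$. This establishes (I2). ∎

## B Correctness of the Simulations

### B.1 Proof of Lemma 4

For each term or symbol $t$ of level $\eta\le h$ and each $i\in P_\eta$, we construct a circuit $t^i$ with $\mathit{dep}(t^i)\subseteq K_i$. We also derive

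$$x_i=x_j\to(t^i\leftrightarrow t^j)\qquad(i,j\in P_\eta).\tag{7}$$

The variables $u$ become $x_i$, the symbols $f$ become $y_i$, and Boolean gates are kept. A defined symbol receives the circuits of its defining term. In these cases (7) is immediate. Since $K_i\cap P_0=\{i\}$, a circuit $t^i$ does not depend on any other block of $P_0$. This justifies the uses of Lemma 1 below.

**Calls.** Let $c=g(s)$ have level $\eta+1$, and let $i\in P_{\eta+1}$ have neighbors $i',i''$. By (7) for $g$, infer
$$(x_{i'}\ne s^i\lor\neg g^{i'})\lor(x_{i''}\ne s^i\lor g^{i''}).$$
Fork this line with the sets $H,H'$ of the relay, and call the new variable $c^i$. We derive

$$x_j=s^i\to(c^i\leftrightarrow g^j)\qquad(j\in P_\eta\setminus\{i\}).\tag{8}$$

The first conclusion of the fork is the direction $g^j\to c^i$ for $j=i'$. For other $j$, combine it with (7) to infer $x_{i'}=s^i\to(x_j=s^i\land g^j\to c^i)$, and apply Lemma 1. The opposite direction follows in the same way from $i''$.

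For distinct $i,j\in P_{\eta+1}$, choose a third index $l\in P_{\eta+1}$. From (8), and (7) for $s$, infer $x_l=s^i\to(x_i=x_j\to(c^i\leftrightarrow c^j))$. Lemma 1 gives (7) for $c$. Each call costs at most $k$ forks, and no other forks are used.

**Rules.** For each line $t$ of the given refutation we derive $t^i$ for all $i\in P_h$. Below, $i,j,l$ are distinct members of $P_h$. A (Prop) step is an inference.

*(Def).* For $c=g(u)$, lines (7) and (8) give $x_j=x_i\to(c^i\leftrightarrow g^i)$. Apply Lemma 1.

*(Cong).* For $c=g(s)$ and $c'=g(s')$, line (8) gives $x_j=s^i\to(s^i=s'^i\to(c^i\leftrightarrow c'^i))$. Apply Lemma 1.

*(Spec).* Write $\Psi(a,b)$ for $\psi(x_a^-,y_a,x_b^-,y_b)$, where $a,b$ are distinct blocks. For a third block $e$, the matrix and $\Psi(a,b)$ imply $x_a=x_e\to\Psi(e,b)$, so Lemma 1 gives $\Psi(e,b)$. The second argument can be moved in the same way. Since $k\ge3$, we reach $\Psi(j,l)$ from $\Psi(1,2)$. By (8), the translated axiom holds under the assumptions $x_j=(u',0)^i$ and $x_l=(u'',0)^i$. Lemma 1 removes both.

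*(Subst).* Write $r[s]$ for $r[u:=s]$. By induction on the subterms $r$ of the premise $t$, we derive

$$x_j=s^i\to\big(r[s]^i\leftrightarrow r^j\big).\tag{9}$$

Variables and Boolean gates are immediate. Let $r=g(q)$. Under the assumptions $x_l=q^j$ and $x_j=s^i$, the induction hypothesis gives $x_l=q[s]^i$. By (8), both $r[s]^i$ and $r^j$ are then equivalent to $g^l$. So $x_l=q^j$ implies (9), and Lemma 1 removes this assumption. Finally, $t^j$ and (9) give $x_j=s^i\to t[s]^i$, and Lemma 1 gives $t[s]^i$.

The construction takes polynomially many steps. Apart from (Prop), every inference is equality reasoning with a polynomial-size Extended Frege proof. ∎

### B.2 Proof of Lemma 5

Balance the Frege refutation. For a large enough $C_0$, all its formulas have height at most $r\delta$. Name its distinct subformulas by strings of length $\lambda=O(\log S)$, called *nodes*, and let unused strings stand for the constant $0$.

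An inner node $p$ has children $\mathit{left}(p)$ and $\mathit{right}(p)$ and a binary operation $\mathit{op}_p$. For a negation the two children coincide. For a leaf, both children are $p$ and $\mathit{op}_p$ is a projection. These data, the height of $p$, and the label of a leaf are computed by lookup circuits without calls.

Reserve disjoint parts of $u$ for $u'$, $u''$, and $d=O(m)$ *pointers* $p_1,\dots,p_d$ of length $\lambda$. Write $p=p_1$. Symbols with argument $p$ can be defined by (Def) followed by (Subst).

**Evaluating all subformulas.** Define $E_0(p)$ to be $f_j(a)$ if $p$ is the variable $f_j(a)$, the constant if $p$ is a constant, and $0$ otherwise. This takes $m$ calls, at an argument looked up from $p$. For a symbol $g$, define the terms
$$U_0^g(p)=g(p),\qquad U_{i+1}^g(p)=\mathit{op}_p\big(U_i^g(\mathit{left}(p)),\,U_i^g(\mathit{right}(p))\big).$$
Define the symbol $E_{t+1}(p)$ by the term $U_\delta^{E_t}(p)$. For $t=0,\dots,r$ we derive

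$$\mathit{height}(p)\le t\delta\ \to\ \big(E_t(p)\leftrightarrow U_1^{E_t}(p)\big),\tag{10}$$
$$\mathit{height}(p)=0\ \to\ \big(E_t(p)\leftrightarrow E_0(p)\big).\tag{11}$$

All descendants of a leaf equal that leaf. So (Cong) gives (10) for $t=0$, and gives (11) by induction.

For the step in (10), substituting the children of $p$ into the definition of $E_{t+1}$ gives $U_1^{E_{t+1}}(p)\leftrightarrow U_{\delta+1}^{E_t}(p)$. The term $U_{\delta+1}^{E_t}(p)$ arises from $U_\delta^{E_t}(p)$ by replacing each of its $2^\delta$ calls $E_t(q)$ by $U_1^{E_t}(q)$. If $p$ has height at most $(t+1)\delta$, each $q$ has height at most $t\delta$. The instances of (10) at these $q$ complete the step.

Each step uses $O(2^\delta)$ calls. The symbol $E=E_r$ has level $r+1$, so all calls have level at most $r+2$. For $t=r$ the assumption in (10) is always true.

**Checking the proof.** Let $C$ be a Boolean constraint on the truth values of $e\le d$ nodes $v_1,\dots,v_e$. Call $C$ *established* if we have derived
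$$(p_1=v_1\land\dots\land p_e=v_e)\to C(E(p_1),\dots,E(p_e)).$$

Suppose that some established constraints imply $C$, and that they and $C$ together mention at most $d$ nodes. Then $C$ can be established as follows. Permute pointers by (Subst) so that each node has its own pointer. Infer $C$ under all pointer equations. Then substitute the appropriate constants for the pointers that $C$ does not use. This *local step* involves no calls except $E(p_1),\dots,E(p_d)$.

By (10) and (Cong), we establish the constraint that relates an inner node to its children. By (11), we establish the values of constant nodes.

Next consider a clause of $F(\psi)$ used in the refutation, with arguments $a,b$, as a constraint on its at most $2m$ variable nodes. Assume the pointer equations and $u'=a$, $u''=b$. By (11), the definition of $E_0$, and (Cong), each $E(p_i)$ equals the corresponding bit of $f(u')$ or $f(u'')$. So (Spec) implies the clause. Substituting $a$ and $b$ for $u'$ and $u''$ in the resulting line establishes it. All clauses share the same $O(dm)=O(m^2)$ calls.

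We now establish, in order, that each line of the Frege refutation is true. An initial clause has at most $6m$ nodes, so one local step suffices. The conclusion of a Frege rule follows from its premises and the constraints of the constantly many nodes in the rule scheme, which is again one local step. The last line is the constant $0$, so a final local step derives $0$. The total number of calls is $O(r2^\delta+m^2)$. ∎
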